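\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Deflation Can Hide Almost All Local Minima of a Nonlinear Least Squares Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we prove limits on how far the guarantees for the deflated Gauss--Newton methods of Bloor Riley, Webb and Baker can be extended. For every even $\ell$ we construct a problem in $\ell$ variables, with a uniformly full rank Jacobian, whose $N=2^\ell$ local minima are the points $(\pm1,\dots,\pm1)$. The undeflated method with backtracking converges to a minimum from almost every initial guess, and random restarts find them all. With the standard deflation operator, the ``good'' and ``bad'' deflated methods find at most $180\log_2N$ of them, however many initial guesses of norm at least $3\sqrt\ell$ are tried. On a variant of the problem the same bound holds, with probability tending to one as $\ell\to\infty$, for $e^{\ell/1000}$ random initial guesses in the convex hull of the minima. We also show that on a cubic problem, with initial guesses in $[-8,8]^\ell$ of norm at least $4\sqrt\ell$, standard deflation needs $N^{2-o(1)}$ or more iterations to find all the minima, while random restarts need $N^{1+o(1)}$.
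\end{abstract}

\noindent\textbf{AMS subject classifications.} 65K05, 90C26, 49M15, 65H10

\noindent\textbf{Key words.} Gauss--Newton method, deflation, multistart, lower bounds

\section{Introduction}
The simplest way to look for several minima of an objective function is to restart a local method from random points. Its weakness is that the same minimum may be found many times. Deflation addresses this by making known minima repel the iterates. In this paper we show that the repulsion can also shut the iterates out from almost all of the unknown minima.

Deflation was studied for polynomials by Wilkinson \cite{W} and for nonlinear systems by Brown and Gearhart \cite{BG}. Farrell, Birkisson and Funke \cite{FBF} showed by example that an unshifted operator can send the iterates to infinity, and introduced a shift so that each deflation has little effect at a distance. Sufficient conditions for reaching two solutions from one initial guess were given in \cite{FBB}.

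Bloor Riley, Webb and Baker \cite{BWB} brought the technique to nonlinear least squares with their ``good'' and ``bad'' deflated Gauss--Newton methods. Their theory gives local convergence to new minima and, under conditions on the operator, non-convergence to deflated ones. Their methods outperform MultiStart on a problem with 42 minima. They also observe a period of non-convergence at the start of deflated runs, and suggest varying the initial guess or combining deflation with MultiStart.

One might hope to prove next that deflation finds a fixed proportion of the minima of a well-behaved problem, or at least that it does no harm to random restarts. We show that both statements are false. The closest earlier remark that we know of is by Tarek and Huang \cite[Section 4.7]{TH}, who warn that deflating a solution is likely to push an optimizer away from nearby solutions. Panici et al.~\cite{P} report poor results with small shifts in stellarator computations. We know of no earlier theorem bounding the number of minima that shifted deflation finds, or bounding its cost from below. In our main example the minima are well separated. Each deflation is weak at a distance, as intended, but a logarithmic number of them add up to a barrier around all the minima.

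In Section \ref{sec:methods} we recall the methods. In Section \ref{sec:period} we prove a lower bound on the period of non-convergence for initial guesses away from the minima. In Section \ref{sec:hidden} we construct problems on which most minima are not found, first from distant initial guesses and then from random ones among the minima. Finally we allow clustered minima, and treat every translation invariant operator that meets the conditions of \cite{BWB} on linear problems.

\section{Deflated Gauss--Newton methods}\label{sec:methods}
Let $f=\frac12\|r\|^2$, where $r:\RR^\ell\to\RR^m$ has a Jacobian $J_r$ of full column rank. Norms are Euclidean and arithmetic is exact. Write $G=J_r^TJ_r$ and $P=I-J_rG^{-1}J_r^T$. The Gauss--Newton step is $p=-G^{-1}J_r^Tr$. By the \emph{undeflated method} we mean the iteration $x\mapsto x+\alpha p(x)$, where $\alpha$ is the largest of $1,\frac12,\frac14,\dots$ for which $f(x+\alpha p)\le f(x)+\frac\alpha4\ip{\nabla f}{p}$.

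Given deflated points $y_1,\dots,y_n$ and a positive function $\mu(x;y_1,\dots,y_n)$, put
\[
\eta=\log\mu,\qquad \delta=\ip{\nabla\eta}{p},\qquad \beta=1-\delta .
\]
The methods of \cite{BWB} use a threshold $\epsilon\in[0,1]$. If $\delta\le\epsilon$ they take a step $\alpha p$ chosen by a line search. Otherwise they take the step
\begin{equation}\label{eq:steps}
\hat p_{\rm good}=\frac{p}{\beta}
\qquad\text{or}\qquad
\hat p_{\rm bad}=\frac{\beta p-\|Pr\|^2G^{-1}\nabla\eta}{\beta^2+\|Pr\|^2\ip{\nabla\eta}{G^{-1}\nabla\eta}} .
\end{equation}
A run fails if a step is undefined. Our negative results hold for every $\epsilon\in[0,1]$ and every line search. The runs are combined as in Algorithm \ref{alg}, which covers both a repeated initial guess and MultiStart with deflation.

\begin{algorithm}[ht]
\caption{Searching for minima by deflation}\label{alg}
\begin{algorithmic}
\State Start with no deflated points and $\mu=1$
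\Loop
\State Choose $x^0$ and run the ``good'' or the ``bad'' method from it
\State If the run converges to a local minimum, deflate that point; otherwise abandon the run
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:steps}
Where $Pr=0$ the two steps in \eqref{eq:steps} coincide. Where $\delta\ge2$,
\[
\|\hat p_{\rm good}\|\le 2\,\frac{\|p\|}{\delta},\qquad
\|\hat p_{\rm bad}\|\le \max\{2,\operatorname{cond}J_r\}\,\frac{\|p\|}{\delta}.
\]
\end{lemma}
\begin{proof}
The first claim is immediate, and the bound on $\hat p_{\rm good}$ follows from $|\beta|\ge\delta/2$. By \eqref{eq:steps}, $\hat p_{\rm bad}$ is a convex combination of $p/\beta$ and $v=-G^{-1}\nabla\eta/\ip{\nabla\eta}{G^{-1}\nabla\eta}$. We have
\[
\|v\|^2\le\frac{1}{\lambda_{\min}(G)\ip{\nabla\eta}{G^{-1}\nabla\eta}}
\le\frac{(\operatorname{cond}J_r)^2}{\|\nabla\eta\|^2},
\]
and $\|\nabla\eta\|\ge\delta/\|p\|$.
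\end{proof}

\subsection{Radial deflation operators}
\begin{definition}
A \emph{radial operator} is $\mu(x)=\prod_{i=1}^nM(\|x-y_i\|)$, where $M$ is continuously differentiable on $(0,\infty)$ with $M>0$ and $M'<0$. Its \emph{weight} is $w(s)=-M'(s)/(sM(s))>0$.
\end{definition}

This includes the multi-shift operators $M(s)=\sigma+s^{-\theta}$ with $\sigma\ge0$ and $\theta>0$, and the exponential operator $M(s)=e^{1/s}$ of \cite{BWB}. We call $M(s)=1+s^{-2}$ the \emph{standard operator}. It is the choice made in the experiments of \cite{BWB}, and its weight is $w(s)=2/(s^2(1+s^2))$. For any radial operator,
\begin{equation}\label{eq:delta}
\delta(x)=\sum_{i=1}^n w(\|x-y_i\|)\,\ip{y_i-x}{p(x)} .
\end{equation}
When the step points towards the whole group of deflated points, all the terms are positive and $\delta$ grows in proportion to $n$.

\section{The period of non-convergence}\label{sec:period}
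A large value of $\delta$ makes the deflated step short. This gives a lower bound on the length of a run.

\begin{theorem}\label{thm:slow}
Let $\mu$ be a radial operator with $\|y_i\|\le R$ for all $i$. Assume that for some $a>0$,
\begin{equation}\label{eq:inward}
\|p(x)\|\le\|x\|,\qquad \ip{y-x}{p(x)}\ge a\|x\|^2
\qquad\text{whenever }\|x\|\ge3R,\ \|y\|\le R .
\end{equation}
Let $X=\|x^0\|\ge4R$, and let $\mathcal B$ be the closed ball of radius $X/4$ about $x^0$. Put
\[
L=a\,n\,X^2\min_{X/2\le s\le 3X/2}w(s).
\]
Then $\mathcal B$ contains no stationary point, and the ``good'' method needs at least $L/11$ iterations to leave it. If $C\ge2$ bounds $\operatorname{cond}J_r$ on $\mathcal B$, the ``bad'' method needs at least $L/(6C)$.
\end{theorem}
\begin{proof}
On $\mathcal B$ we have $\|x\|\ge3X/4\ge3R$ and $X/2\le\|x-y_i\|\le3X/2$. Taking $y=0$ in \eqref{eq:inward} shows that $\|p\|\ge a\|x\|>0$ there. By \eqref{eq:delta}, $\delta(x)\ge L\|x\|^2/X^2$. Both bounds are trivial if $L<11$. Otherwise $\delta\ge 9L/16>2$ and $\|p\|/\delta\le4X/(3L)$ on $\mathcal B$. By Lemma \ref{lem:steps}, covering the distance $X/4$ takes at least $3L/32$ ``good'' steps or $3L/(16C)$ ``bad'' steps.
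\end{proof}

Condition \eqref{eq:inward} holds for a large class of problems. Suppose that $r$ is a polynomial of degree $d\ge2$ whose leading homogeneous part has a full rank Jacobian away from the origin. Euler's identity gives $p(x)=-x/d+O(1)$, so \eqref{eq:inward} holds with $a=1/(2d)$ for large enough $R$.

\subsection{A cubic problem with many local minima}
From now on we write
\[
Y=\{-1,1\}^\ell,\qquad N=2^\ell,\qquad R=\sqrt\ell .
\]
Consider the residual
\begin{equation}\label{eq:cubic}
r_0(x)=\big(x_j^2-1,\ x_j^3-x_j\big)_{j=1}^\ell\in\RR^{2\ell}.
\end{equation}
Then $\|r_0\|^2=\sum_jg(x_j)$, where
\[
g(u)=(u^2-1)^2(1+u^2),\qquad g'(u)=2u(u^2-1)(3u^2+1).
\]
The stationary points form the set $\{-1,0,1\}^\ell$ and the local minima form $Y$. The matrix $G$ is diagonal with entries $D(x_j)$, where $D(u)=9u^4-2u^2+1\ge8/9$. The step is $p_j=q(x_j)$, where
\begin{equation}\label{eq:q}
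q(u)=\frac{u(1-u^2)(1+3u^2)}{D(u)}=-\frac u3+b(u),
\qquad b(u)=\frac{4u(1+u^2)}{3D(u)} .
\end{equation}
Since $3D-2(1+u^2)^2=(5u^2-1)^2$, we have $|b(u)|\le2|u|/(1+u^2)\le1$. Since $3D-8u^2(1+u^2)=19u^4-14u^2+3>0$, we also have $0\le ub(u)\le\frac12$.

\begin{corollary}\label{cor:quadratic}
Consider problem \eqref{eq:cubic} with $\ell\ge2$, and let $\mathcal X=\{x\in[-8,8]^\ell:\|x\|\ge4R\}$.
\begin{enumerate}
\item With the standard operator and any initial guesses in $\mathcal X$, Algorithm \ref{alg} needs at least $cN^2/\ell$ ``good'' iterations, or $cN^2/\ell^2$ ``bad'' iterations, to find all the minima. Here $c>0$ is an absolute constant.
\item The undeflated method, restarted from independent uniform points of $\mathcal X$, finds all the minima to accuracy $\mathrm{tol}\le\frac12$ in an expected $O(N\ell\log(\ell/\mathrm{tol}))$ iterations.
\end{enumerate}
\end{corollary}
\begin{proof}
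(1) For $\|x\|\ge3R$ and $\|y\|\le R$ we have $\|p\|\le\|x\|/3+R\le\|x\|$ and
\[
\ip{y-x}{p}\ge\frac{\|x\|^2}{3}-\frac{R^2}{2}-R\Big(\frac{\|x\|}{3}+R\Big)\ge\frac{\|x\|^2}{18}.
\]
So Theorem \ref{thm:slow} applies. As $4R\le X\le8R$, we have $L\ge c'n/\ell$ for an absolute $c'>0$, and we may take $C=O(\ell)$. The run that finds the $(n+1)$st distinct minimum has at least $n$ deflated points. Sum over $n<N$.

(2) The number $u+\alpha q(u)$ lies between $u$ and $2u/3+b(u)$. Hence every trial step preserves the signs of the coordinates and the cube $[-8,8]^\ell$. On this cube the norms of $G$, $G^{-1}$ and the Hessian of $f$ are bounded independently of $\ell$, so the accepted $\alpha$ is at least an absolute constant $\alpha_0>0$.

For $0<|u|\le\frac12$ we have $q(u)/u\ge\frac12$, so such a coordinate grows by a factor of at least $1+\alpha_0/2$. A coordinate with $|u|\ge\frac12$ keeps this property, because it moves away from zero if $|u|<1$, and $|2u/3+b(u)|\ge\frac23$ if $|u|\ge1$. Once all coordinates have $|u|\ge\frac12$, the inequality $g'(u)^2\ge g(u)$ shows that $f$ decreases by a fixed factor at each step. Also $f=O(\ell)$ on the cube, and $g(u)\ge(|u|-1)^2$. The run is therefore within $\mathrm{tol}$ of $\operatorname{sign}(x^0)$ after
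\[
O\big(\log(\ell/\mathrm{tol})+\log(8/\textstyle\min_j|x^0_j|)\big)
\]
iterations. The mean of $u^2$ on $[-8,8]$ exceeds 16, so the proportion of the cube occupied by $\mathcal X$ tends to one and is bounded below. The expected length of a run is thus $O(\log(\ell/\mathrm{tol}))$. The limit is uniform on $Y$, so the expected number of runs is $N\sum_{k\le N}1/k=O(N\ell)$. Wald's identity completes the proof.
\end{proof}

\section{Minima hidden by deflation}\label{sec:hidden}
A value $\delta>1$ also reverses the step. This is the mechanism by which \cite[Theorem 3.5]{BWB} keeps the iterates away from a single deflated point. We use it on a whole shell. An iterate could still jump over the shell, so we modify \eqref{eq:cubic} to make the Gauss--Newton steps spiral inwards.

\subsection{A problem with spiralling steps}
Let $\ell$ be even. Let $K$ rotate each coordinate pair $(x_{2j-1},x_{2j})$ by a quarter turn, so that $K^T=-K$ and $K^2=-I$. Put $R_1=1.05R$ and $R_2=1.1R$. Define $\chi(s)=1$ for $s\le R_1$, $\chi(s)=0$ for $s\ge R_2$, and
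\[
\chi(s)=1-10\xi^3+15\xi^4-6\xi^5,\qquad \xi=\frac{s-R_1}{R_2-R_1},
\]
in between. This function is $C^2$, with $\chi'<0$ on $(R_1,R_2)$.

The construction has two parameters. One is a number $\kappa>0$. The other is a smooth nondecreasing function $\gamma:(0,\infty)\to[0,1]$ that is constant on $(0,R_2]$ and constant for large $s$. We require that $\kappa<1$ or $\gamma\equiv1$. The main example has $\kappa=\frac12$ and $\gamma\equiv1$. With $s=\|x\|$, set
\[
\psi(s)=(1-\chi(s))s^{1/\kappa},\qquad
\varphi(s)=\int_1^s\frac{\gamma(t)}{t}\,dt,\qquad
U(x)=e^{\varphi(s)K}\frac xs ,
\]
and
\begin{equation}\label{eq:spiral}
r(x)=\big(\chi(s)\,r_0(x),\ \Lambda\,\psi(s)\,U(x)\big)\in\RR^{3\ell}.
\end{equation}
The second block is taken to be zero for $s\le R_1$, where the problem is just \eqref{eq:cubic}.

\begin{theorem}\label{thm:problem}
For sufficiently large $\Lambda$, problem \eqref{eq:spiral} has the following properties.
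\begin{enumerate}
\item The residual is $C^2$ and $J_r$ has full rank everywhere. If $\frac12\le\kappa\le1$, then $J_r$ is Lipschitz and uniformly full rank on $\RR^\ell$.
\item The stationary points form $\{-1,0,1\}^\ell$. The local minima form $Y$, and $r=0$ on $Y$.
\item For $\|x\|\ge R_2$ we have $Pr=0$ and $p(x)=-\kappa\,(I-\gamma(\|x\|)K)\,x$.
\item The undeflated method converges to a point of $Y$ from almost every $x^0$. If $x^0$ has a density that is invariant under a quarter turn of each coordinate pair, then each minimum is reached with probability $1/N$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) For $s\le R_1$ the first block has full rank. For $s>R_1$ both $\psi$ and $\psi'$ are positive. If the derivative of the second block vanishes on $v$, then differentiating its norm $\Lambda\psi(s)$ gives $v\perp x$. For such $v$ the derivative has norm $\Lambda\psi\|v\|/s$, so $v=0$. For large $\|x\|$ and $\lambda\ge1$ we have $r(\lambda x)=\lambda^{1/\kappa}Q_\lambda r(x)$, with $Q_\lambda$ orthogonal and independent of $x$. The first and second derivatives therefore scale as $\lambda^{1/\kappa-1}$ and $\lambda^{1/\kappa-2}$, which gives the uniform statements.

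(2) Only the region $s\ge R_1$ needs attention. Here $2f=\chi^2\|r_0\|^2+\Lambda^2\psi^2$. Since $2u^2(3u^2+1)-8$ has the sign of $u^2-1$, we have $ug'(u)\ge8(u^2-1)$. Hence
\[
\ip{x}{\nabla\|r_0\|^2}\ge8(\|x\|^2-\ell)>0 .
\]
As $\chi'(R_1)=0$, the radial derivative of $\chi^2\|r_0\|^2$ is positive on $R_1\le s\le R'$ for some $R'\in(R_1,R_2)$. The radial derivative of $\psi^2$ is positive for $s>R_1$, and bounded away from zero on $[R',R_2]$. For large $\Lambda$ the radial derivative of $f$ is therefore positive for all $s\ge R_1$.

(3) Let $v=(I-\gamma K)x$. The derivative of $s$ along $v$ is $s$, and that of $x/s$ is $-\gamma Kx/s$. The derivative of $U$ along $v$ is thus $e^{\varphi K}(s\varphi'-\gamma)Kx/s=0$. For $s\ge R_2$ it follows that $J_rv=r/\kappa$, so $r+J_r(-\kappa v)=0$.

(4) This is proved in Appendix \ref{app}.
\end{proof}

By part (4), undeflated random restarts find all $N$ minima in an expected $O(N\log N)$ runs. The initial guesses may be uniform on any cube $[-B,B]^\ell$, or on any spherical shell centred at the origin.

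The standard operator satisfies the definition of a deflation operator in \cite[Definition 3.2]{BWB} on this problem, for distinct $y_i\in Y$. Indeed $p(x)=y_i-x+O(\|x-y_i\|^2)$, so $\delta\to2$ at $y_i$. Moreover $1/\mu$ has a nondegenerate minimum at $y_i$, so the high superlevel sets of $\mu$ have convex components.

\subsection{Non-convergence to the remaining minima}
For a radial operator and $\rho>0$, define
\[
w_\rho=\min_{2\rho/3\le s\le\sqrt2\rho+R}w(s),\qquad
n(\rho)=\Big\lceil\frac{2}{\kappa\rho^2w_\rho}\Big\rceil .
\]
For the standard operator and $\kappa=\frac12$ this is $\lceil2S(1+S)/\rho^2\rceil$, where $S=(\sqrt2\rho+R)^2$. For $\rho=R/2$, $1.1R$ and $3R$ we have $S\le3\ell$, $7\ell$ and $28\ell$ respectively. Since $\ell\ge2$, in all three cases
\begin{equation}\label{eq:180}
n(\rho)\le180\,\ell=180\log_2N .
\end{equation}

\begin{lemma}\label{lem:barrier}
Let $\|x^0\|\ge\rho$, let $H=\operatorname{span}\{x^0,Kx^0\}$, and let $\Pi$ be the orthogonal projection onto $H$. Assume that $Pr=0$ and $p(x)=-\kappa(I-K)x$ on $\Omega=\{x\in H:\|x\|\ge\rho\}$. Let $\mu$ be a radial operator with $n\ge n(\rho)$ deflated points, each satisfying $\|y_i\|\le R$ and $\|\Pi y_i\|\le\rho/3$. Then all iterates of both deflated methods lie in $\Omega$. In particular, they do not converge to a stationary point.
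\end{lemma}
\begin{proof}
Let $x\in\Omega$. By Lemma \ref{lem:steps} the next iterate of either method is $x^+=x+tp$ for some real $t$. With $\tau=\kappa t$,
\begin{equation}\label{eq:norm}
x^+=(1-\tau)x+\tau Kx\in H,\qquad
\|x^+\|^2=\big((1-\tau)^2+\tau^2\big)\|x\|^2\ge\tfrac12\|x\|^2 .
\end{equation}
So $x^+\in\Omega$ if $\|x\|\ge\sqrt2\rho$, whatever the value of $t$.

Now let $\rho\le\|x\|\le\sqrt2\rho$. Then $2\rho/3\le\|x-\Pi y_i\|\le\|x-y_i\|\le\sqrt2\rho+R$. The vector $(I-K)x$ lies in $H$ and has norm $\sqrt2\|x\|$, so
\[
\ip{y_i-x}{p}=\kappa\big(\|x\|^2-\ip{\Pi y_i}{(I-K)x}\big)
\ge\kappa\Big(1-\frac{\sqrt2}{3}\Big)\|x\|^2>\frac{\kappa\rho^2}{2}.
\]
By \eqref{eq:delta}, $\delta>n\kappa\rho^2w_\rho/2\ge1\ge\epsilon$. The deflated step is therefore taken, with $t=1/(1-\delta)<0$, and \eqref{eq:norm} gives $\|x^+\|>\|x\|$. Finally, $\Omega$ is closed and $\|p\|\ge\sqrt2\kappa\rho$ on it.
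\end{proof}

For random initial guesses we use Hoeffding's inequality \cite{H}: if $Z_j$ are independent and $Z_j$ lies in an interval of length $l_j$, then for $t>0$,
\[
\Pr\Big(\sum_j(Z_j-\mathbb EZ_j)\ge t\Big)\le\exp\Big(-2t^2\Big/\sum_jl_j^2\Big).
\]
Let $x^0$ be uniform on $[-B,B]^\ell$, let $y\in Y$, and condition on the values $|x^0_j|$. Since $K^Ty\in Y$, both $\ip{y}{x^0}/\|x^0\|$ and $\ip{y}{Kx^0}/\|x^0\|$ are sums of independent random signs whose coefficients have squares summing to one. These two numbers are the coordinates of $\Pi y$ in an orthonormal basis of $H$. Taking $t=\rho/\sqrt{18}$ gives
\begin{equation}\label{eq:hoeffding}
\Pr\big(\|\Pi y\|>\rho/3\big)\le4e^{-\rho^2/36}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $\ell$ be even. Apply Algorithm \ref{alg}, with either deflated method and a radial operator, to problem \eqref{eq:spiral} with $\gamma\equiv1$.
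\begin{enumerate}
\item If all initial guesses have norm at least $3\sqrt\ell$, then at most $n(3R)$ minima are ever found. For $\kappa=\frac12$ and the standard operator, this is at most $180\log_2N$.
\item For each radial operator there is a $\kappa$ for which such initial guesses find at most one minimum.
\item Let $\kappa=\frac12$, use the standard operator, and draw the initial guesses independently and uniformly from $[-2,2]^\ell$. With probability tending to one as $\ell\to\infty$, the first $\lfloor e^{\ell/1000}\rfloor$ runs find at most $180\log_2N$ minima.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Take $\rho=3R$ in Lemma \ref{lem:barrier}. The condition $\|\Pi y_i\|\le\rho/3$ holds automatically, so no run succeeds once $n(3R)$ points have been deflated. Now use \eqref{eq:180}.

(2) For large $\kappa$ we have $n(3R)=1$.

(3) Take $\rho=R_2=1.1R$. The variables $(x^0_j)^2$ lie in $[0,4]$ and have mean $4/3$, so Hoeffding's inequality gives $\Pr(\|x^0\|<\rho)\le e^{-\ell/600}$. Condition on the earlier runs, and suppose that exactly $180\ell$ points have been deflated. By \eqref{eq:180}, \eqref{eq:hoeffding} and Lemma \ref{lem:barrier}, the next run succeeds with probability at most $e^{-\ell/600}+720\,\ell\,e^{-\ell/30}$. Finding more than $180\ell$ minima requires such a success, so a union bound over the runs completes the proof.
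\end{proof}

For example, when $\ell=50$ part (1) allows at most 9000 minima out of more than $10^{15}$. Any two minima are at distance at least 2, and the conclusion does not depend on which ones are found first. Part (2) may need $\kappa>1$, in which case the Jacobian is uniformly full rank only on bounded sets.

For fixed $\epsilon>0$, the order of the number of deflations used to build the barrier cannot be reduced. Consider the standard operator with $\|y_i\|\le R$, and any problem with $\|p(x)\|\le\|x\|$ for $\|x\|\ge1.1R$. Our main example is such a problem. In this region $\|x-y_i\|\ge\|x\|/11$, so \eqref{eq:delta} gives
\[
\delta(x)\le\sum_{i=1}^n\frac{2\|x\|}{\|x-y_i\|^3}\le\frac{2200\,n}{\ell}.
\]
Thus no deflated step is taken there while $n\le\epsilon\ell/2200$.

\subsection{Initial guesses among the minima}
So far the initial guesses lie outside the sphere through the minima, always or with high probability. A change of variables moves the barrier inside that sphere. We can then sample from $[-1,1]^\ell$, the convex hull of the minima.

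\begin{theorem}\label{thm:hull}
For every even $\ell\ge4$ there is a $C^2$ residual, with a full rank Jacobian everywhere and with $Y$ as its set of local minima, for which the following hold when the initial guesses are independent and uniform on $[-1,1]^\ell$.
\begin{enumerate}
\item The undeflated method reaches each minimum with probability $1/N$.
\item With probability tending to one as $\ell\to\infty$, the first $\lfloor e^{\ell/1000}\rfloor$ runs of Algorithm \ref{alg}, with either deflated method and the standard operator, find at most $180\log_2N$ minima.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $r$ be \eqref{eq:spiral} with $\kappa=\frac12$ and $\gamma\equiv1$, and put $r_h(x)=r(x/h)$ with $h=5/11$. This problem has minima $hY$, and for $\|x\|\ge R/2$ it has $Pr_h=0$ and $p=-\frac12(I-K)x$. We move its minima back to $Y$ inside narrow cones.

For $c<1$ and $y\in Y$ let $C_y=\{z\ne0:\ip{z}{y}\ge cR\|z\|\}$. For $c$ close to 1 these cones are disjoint and contain no stationary point of $r_h$ other than the minima. As $c\uparrow1$, the event that $H$ meets a cone decreases to the event that $x^0\in\operatorname{span}\{y,Ky\}$ for some $y\in Y$. The latter has probability zero because $\ell\ge4$. Fix $c$ so that $H$ meets a cone with probability at most $e^{-\ell}$. Define $\Psi(0)=0$ and
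\[
\Psi(z)=\Big(1+A\,\zeta(z)\frac{\|z\|^4}{1+\|z\|^4}\Big)z,\qquad
\zeta(z)=\sum_{y\in Y}\max\Big\{0,\frac{\ip{z}{y}}{R\|z\|}-c\Big\}^3,
\]
with $A>0$ chosen so that $\Psi(hy)=y$ for $y\in Y$. The map $\Psi$ is $C^2$, with $\Psi(z)=z+O(\|z\|^5)$ at the origin. It maps each ray from the origin onto itself with derivative at least one, so it is a diffeomorphism. Off the cones it is the identity. The residual $\tilde r=r_h\circ\Psi^{-1}$ therefore has a full rank Jacobian, and its local minima form $Y$. Part (1) is proved in Appendix \ref{app}.

For part (2), take $\rho=R/2$. If $H$ misses the cones, then $\tilde r=r_h$ near every nonzero point of $H$, so the assumptions on $p$ and $Pr$ in Lemma \ref{lem:barrier} hold. Hoeffding's inequality gives $\Pr(\|x^0\|<\rho)\le e^{-\ell/72}$. With $180\ell$ deflated points, a run therefore succeeds with probability at most $e^{-\ell}+e^{-\ell/72}+720\,\ell\,e^{-\ell/144}$, by \eqref{eq:180} and \eqref{eq:hoeffding}. Take a union bound as before.
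\end{proof}

\subsection{General deflation operators}
An operator might use another norm, or be constant outside a small neighbourhood of each deflated point. The definition in \cite{BWB} allows this, but asks that $\liminf\delta>1$ at a deflated minimum. For $\mu(x;y)=\Phi(x-y)$ and the linear residual $x-y$, that condition reads
\begin{equation}\label{eq:admissible}
\liminf_{v\to0}\ \ip{\nabla\log\Phi(v)}{-v}>1 .
\end{equation}
If the minima may be close together, this condition alone is enough to hide all but one of them.

\begin{theorem}\label{thm:general}
Let $\ell$ be even, let $\Phi:\RR^\ell\setminus\{0\}\to(0,\infty)$ be continuously differentiable and satisfy \eqref{eq:admissible}, and let $\rho_0>0$. There are $\kappa\in(\frac12,1)$, $\gamma$ and $h>0$ such that the following holds for the residual $r(x/h)$, with $r$ as in Theorem \ref{thm:problem}. If $\mu(x;y_1)=\Phi(x-y_1)$ and all initial guesses have norm at least $\rho_0$, then Algorithm \ref{alg} with either deflated method finds at most one of the $2^\ell$ minima.
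\end{theorem}
\begin{proof}
By \eqref{eq:admissible} there are $\kappa\in(\frac12,1)$ and $c,d>0$ such that $\kappa\ip{\nabla\log\Phi(v)}{-v}\ge1+2c$ for $0<\|v\|\le2d$. Choose $\gamma_0\in(0,1]$ so that $\gamma_0\|v\|\,\|\nabla\log\Phi(v)\|\le c$ for $d\le\|v\|\le2d$. Let $\Gamma$ be smooth and nondecreasing, equal to 0 on $(0,d]$ and to $\gamma_0$ on $[2d,\infty)$. Put
\[
\rho=\min\{\rho_0,\gamma_0d\},\qquad p_*(x)=-\kappa\,(I-\Gamma(\|x\|)K)\,x .
\]
On the compact shell $\rho\le\|x\|\le2d$ we have $\ip{\nabla\log\Phi(x)}{p_*(x)}\ge1+c$. By uniform continuity we can choose $h\le\rho/R_2$ so small that
\[
\ip{\nabla\log\Phi(x-y)}{p_*(x)}>1\qquad\text{on this shell, for all }y\in hY .
\]
Take $\gamma(s)=\Gamma(hs)$, which vanishes on $(0,R_2]$. By Theorem \ref{thm:problem}(3), the problem $r(x/h)$ has $Pr=0$ and step $p_*$ for $\|x\|\ge\rho$.

Suppose that one minimum has been deflated and $\|x\|\ge\rho$. The next iterate is $x+tp_*(x)$ for some real $t$. On the shell we have $\delta>1$, so $t<0$, and the norm increases because $\ip{x}{p_*}<0$. For $\|x\|\ge2d$ and $\tau=\kappa t$,
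\[
\|x+tp_*\|^2=\big((1-\tau)^2+\gamma_0^2\tau^2\big)\|x\|^2
\ge\frac{\gamma_0^2}{1+\gamma_0^2}\,4d^2\ge\rho^2 .
\]
Every later run therefore stays in $\{\|x\|\ge\rho\}$, which contains no minimum.
\end{proof}

\section{Conclusions}
We have shown that local convergence and non-convergence to deflated points cannot be strengthened to a guarantee that the deflated Gauss--Newton methods find a fixed proportion of the minima. Such a guarantee fails for well separated minima with zero residual, a uniformly full rank Jacobian, and an undeflated method that succeeds almost everywhere. On these problems, adding deflation makes random restarts much worse. On a cubic problem, with initial guesses away from the minima, it raises the total cost from nearly linear to at least nearly quadratic in the number of minima.

Some restriction on the initial guesses is needed in all of these results, since for $\epsilon>0$ a guess close enough to a new minimum converges to it. The problems of Section \ref{sec:hidden} were designed for the purpose, and we do not claim that a permanent barrier is typical. The slowdown in Theorem \ref{thm:slow} requires only that the steps point towards the minima in the sense of \eqref{eq:inward}. Equation \eqref{eq:delta} suggests letting the shift grow with the number of deflated points, or weakening the operator after a failed run. Rules that change the operator in response to failure are not covered by our results, and it would be interesting to know what they can guarantee.

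\appendix
\section{Proofs of Theorems \ref{thm:problem}(4) and \ref{thm:hull}(1)}\label{app}

\begin{proof}[Proof of Theorem \ref{thm:problem}(4)]
\emph{Step 1: every run converges.} The function $f$ is $C^2$ and has compact sublevel sets, on which $G$ and $G^{-1}$ are bounded. Along any run the accepted step lengths are therefore bounded below, and $f(x^k)-f(x^{k+1})\ge c\|\nabla f(x^k)\|^2$ for some $c>0$. Hence $\nabla f(x^k)\to0$ and $x^{k+1}-x^k\to0$. There are finitely many stationary points, so the run converges to one of them.

\emph{Step 2: preimages of null sets are null.} For $\alpha\in(0,1]$ consider the $C^1$ map $T_\alpha(x)=x+\alpha p(x)$. We claim that its Jacobian determinant is nonzero almost everywhere.

For $\|x\|<R_1$ the determinant is analytic, and it equals $(1+\alpha)^\ell$ at the origin.

For $\|x\|\ge R_2$, identify $\RR^\ell$ with $\mathbb C^{\ell/2}$ and $K$ with $\mathrm i$. Then $T_\alpha(x)=\lambda(\|x\|)x$, where $\lambda(s)=1-\alpha\kappa+\mathrm i\alpha\kappa\gamma(s)$. Our assumptions on $\kappa$ and $\gamma$ make $|\lambda|$ positive and nondecreasing. So $T_\alpha$ rotates and scales the sphere of radius $s$ onto the sphere of radius $s|\lambda(s)|$, and the latter radius has a positive derivative in $s$. The determinant is thus nonzero throughout this region.

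On the connected shell $R_1<\|x\|<R_2$ the determinant is analytic, and by continuity it is nonzero near the outer boundary. An analytic function that is not identically zero on a connected open set has a null zero set, which proves the claim.

The set where the determinant is nonzero is a countable union of open sets on which $T_\alpha$ is a diffeomorphism. Hence the preimage under $T_\alpha$ of a null set is null.

\emph{Step 3: other stationary points are avoided.} Suppose that the limit of a run has $j$th coordinate zero. Eventually $\|x^k\|<R_1$ and $|x^k_j|<1$, and from then on $|x^k_j|$ is nondecreasing by \eqref{eq:q}. So $x^k_j=0$ for some $k$. Thus $x^0$ lies in the preimage of a coordinate hyperplane under one of the countably many finite compositions of $T_1,T_{1/2},T_{1/4},\dots$. By Step 2, such $x^0$ form a null set.

\emph{Step 4: symmetry.} A quarter turn $Q$ of one coordinate pair commutes with $K$, and $r(Qx)=\tilde Qr(x)$ for a fixed orthogonal matrix $\tilde Q$. Hence $f(Qx)=f(x)$ and $p(Qx)=Qp(x)$, so the iteration commutes with $Q$. These quarter turns generate a group that acts transitively on $Y$. All minima therefore have the same probability.
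\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hull}(1)]
We check the same four steps for $\tilde r=r_h\circ\Psi^{-1}$. Step 1 is unchanged. So is Step 4, since $\Psi$ commutes with the quarter turns. At the origin $\tilde r$ and $r_h$ have the same derivatives up to order two, so $p(x)=x+o(\|x\|)$.

In Step 2, nothing changes off the cones. Apart from a null set, the interior of each cone consists of the images under $\Psi$ of its three parts $\|z\|<hR_1$, $hR_1<\|z\|<hR_2$ and $\|z\|>hR_2$. Each image is open and connected, and $\tilde r$ is analytic on it. The closure of the first contains the origin, where the determinant is $(1+\alpha)^\ell$. The closures of the other two contain a boundary point of the cone with norm $hR_2$. There the determinant equals that for $r_h$ by continuity, and so is nonzero. The determinant is therefore again nonzero almost everywhere.

In Step 3, $\tilde r=r_h$ near every nonzero stationary point that is not a minimum, so the earlier argument applies to those points. Near the origin, $p(x)=x+o(\|x\|)$ shows that each step from a nonzero point increases the norm. A run can thus converge to the origin only by landing on it, which by Step 2 happens for a null set of initial guesses.
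\end{proof}

\end{document}
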